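# Adaptive sampling strategies for multiscale Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A survey can use the values it has already seen to decide where to look next. We ask whether this lowers the order of magnitude of the sample needed for a multiscale population. Our model is a reversible Markov chain run down a regular tree of depth $D$, with second eigenvalue of modulus $\lambda$, in the long-range dependent regime. Uniform sampling is optimal here for linear estimation, and it needs about $\lambda^{-2D}$ leaves whatever estimator is used. We prove that if a leading eigenfunction of the chain has a non-zero third moment, then an adaptive scheme estimates the root from $b^D$ leaves with $b<\lambda^{-2}$. For two-state and Potts chains this criterion is necessary and sufficient, and the scheme predicts the population total with vanishing relative error. The gain persists in cases where no fixed sample improves on the uniform rate. It disappears for trees with independent, smooth innovations, however skewed. For random $q$-colorings the required sample grows per scale by a factor of order $q^2$ for uniform samples, $q\log q$ for the best fixed samples, and $q$ for adaptive ones.

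## 1. Introduction

In this paper we study how many units of a multiscale population must be observed when the sample is selected sequentially. Ribeiro, Riedi and Baraniuk [17] showed that on a symmetric tree whose leaf correlations increase with proximity, the uniformly spread sample is the best one of its size for linear estimation. Their samples are chosen in advance, and their theorem uses only covariances. We ask what is lost by not looking at the data while sampling.

### 1.1. Adaptive spatial sampling

Let the units of a population be the $N=\sigma^D$ leaves of a tree of depth $D$ in which every interior node has $\sigma$ children. Each node $\gamma$ carries a value $V_\gamma$, and only leaves can be observed. The quantities of interest are the root $V_\emptyset$ and the population total

$$S:=\sum_{\gamma\text{ leaf}}V_\gamma .$$

An adaptive scheme reads leaves one at a time, choosing each in the light of the values seen so far. For a Gaussian population this freedom is worthless at a given sample size, because conditional variances do not depend on the data. For other populations one expects some improvement. Our question is whether the improvement can exceed a constant factor: *can adaptive sampling lower the power of $N$ that is needed to estimate the root or the total?*

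### 1.2. Markov superpopulation models

We use the simplest non-Gaussian multiscale model. Every node has a state in a finite set, drawn from the state of its parent by a Markov transition, and $V_\gamma$ is a function of that state.

A heuristic calculation shows where a gain can come from. Let $V$ take two values and have mean $0$, variance $1$ and third moment $s>0$, so that $V^2=1+sV$. If the data so far give $V$ the conditional mean $y$, its conditional variance is $1+sy-y^2$. A further weak measurement, $\varepsilon V$ plus standard normal noise, lowers the mean-squared error by about

$$\varepsilon^2(1+sy-y^2)^2. \tag{1.1}$$

Suppose that $y$ came from one such measurement, so that it has order $\varepsilon$. A fixed design averages (1.1) over $y$, and the term linear in $y$ cancels. A design that takes the second measurement only when $y>0$ keeps that term. Its information per measurement improves by a fraction of order $s\varepsilon$, while redundancy between the measurements costs only a fraction of order $\varepsilon^2$.

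At one scale this gain is slight. We show that the improved measurements can serve as the raw measurements at a coarser scale, so that the gains multiply.

### 1.3. Summary of results and paper organization

For each class of schemes we define a rate $b$ such that roughly $b^D$ leaves are needed. With $\lambda$ the modulus of the second eigenvalue of the chain, the rates are as follows.

| Chain | Uniform | Best fixed | Adaptive |
|---|---|---|---|
| any skewed chain | $\lambda^{-2}$ | $\le\lambda^{-2}$ | $<\lambda^{-2}$ |
| two states, symmetric | $\lambda^{-2}$ | $\lambda^{-2}$ | $\lambda^{-2}$ |
| two states, mildly asymmetric | $\lambda^{-2}$ | $\lambda^{-2}$ | $<\lambda^{-2}$ |
| $q$-colorings, $q$ large | $(q-1)^2$ | $\sim q\log q$ | between $\frac{q-1}{2}$ and $q+O(\log q)$ |

The strict inequality in the first row is the main theorem. The second and third rows can have identical covariances, so second-order structure does not determine the adaptive rate.

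Section 2 defines the models and the rates. Section 3 constructs the adaptive scheme. Section 4 gives lower bounds, and Section 5 treats colorings, where the gain is large. Related work is discussed in Section 6 and open questions in Section 7. The longer proofs are in the Appendix.

## 2. Multiscale Markov processes

### 2.1. Terminology and notation

The *scale* of a node is its distance from the root $\emptyset$, and its *height* is its distance from the leaves below it. The parent of $\gamma$ is $\gamma\!\uparrow$. The *proximity* of two leaves is the scale of their lowest common ancestor.

Let $M$ be an irreducible, aperiodic, reversible transition matrix on a finite set $\mathcal X$, with stationary law $\pi$. For functions on $\mathcal X$ write $\pi(f)=\sum_x\pi(x)f(x)$, $\langle f,g\rangle=\pi(fg)$ and $\|f\|^2=\langle f,f\rangle$. Fix $\pi_*$ with $0<\pi_*\le\min_x\pi(x)$.

Let $\lambda<1$ be the largest modulus of an eigenvalue of $M$ on the functions of mean zero. Put

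$$\mathcal H:=\{f:M^2f=\lambda^2f\},$$

and let $\Pi$ be the orthogonal projection onto $\mathcal H$. We assume throughout that

$$\sigma\lambda^2>1. \tag{2.1}$$

Fix $\theta\in(\sigma^{-1/2},\lambda)$ that bounds the moduli of all eigenvalues other than $1$ and $\pm\lambda$.

### 2.2. Markov trees

**Definition 2.1.** In a *Markov tree* the root state $X_\emptyset$ has law $\pi$. Given all coarser scales, the states at the next scale are independent, and $X_\gamma$ has law $M(X_{\gamma\uparrow},\cdot)$. We write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $X_\emptyset=x$.

Take $\varphi$ with $\|\varphi\|=1$ and $M\varphi=\varrho\varphi$, where $\varrho=\pm\lambda$, and set $V_\gamma=\varphi(X_\gamma)$. Then

$$V_\gamma=\varrho V_{\gamma\uparrow}+W_\gamma, \tag{2.2}$$

where the innovations $W_\gamma$ are uncorrelated, though in general dependent. Leaves of proximity $k$ have covariance $\lambda^{2(D-k)}$. In the language of [17] this is a covariance tree with positive correlation progression. By [17, Theorem 4.1], uniform samples are optimal for linear estimation.

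Summing covariances and using (2.1) gives

$$\operatorname{var}(S)\asymp(\sigma\lambda)^{2D},\qquad |\operatorname{cov}(S,V_\emptyset)|=(\sigma\lambda)^D. \tag{2.3}$$

If $\sigma\lambda=\sigma^H$, then $\operatorname{var}(S)\asymp N^{2H}$ and $\lambda^{-2D}=N^{2-2H}$. Thus (2.1) says that the Hurst parameter $H$ exceeds $1/2$.

**Definition 2.2.** For $\psi\in\mathcal H$ let $s(\psi):=\pi(\psi^3)$. The tree is *skewed* if $s(\psi)\ne0$ for some $\psi\in\mathcal H$.

A two-state tree is skewed exactly when $\pi$ is not uniform. A *Potts* chain on $q$ states has $M(x,y)=\varrho\mathbf 1\{x=y\}+(1-\varrho)/q$. Its space $\mathcal H$ contains every function of mean zero, and a centered indicator has third moment $(q-1)(q-2)/q^3$. So a Potts tree is skewed exactly when $q\ge3$.

### 2.3. Sampling schemes

**Definition 2.3.** A *scheme* reads the states of leaves one at a time. The next leaf, and the decision to stop, depend on the states already read and on an independent random seed. The *record* $\mathcal R$ consists of the seed, the leaves read and their states. The *cost* is the expected number of leaves read.

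A scheme is *fixed* if it reads a prescribed set of leaves. A fixed scheme is *uniform* if, at every node, the numbers of sampled leaves below the different children differ by at most one.

Write $\mathbb P(X_\emptyset=x\mid\mathcal R)=\pi(x)(1+u(x))$, and define the *information* of the scheme by

$$\mathcal I:=\mathbb E\|u\|^2 .$$

For two states, $1-\mathcal I$ is the least mean-squared error of any estimator of $V_\emptyset$, linear or not. In general $\mathcal I\le|\mathcal X|$, and enlarging the record cannot decrease $\mathcal I$. If $Z$ is a function of the record with mean $0$ and variance $1$, then $g(x):=\mathbb E_xZ=\mathbb E[Zu(x)]$. The Cauchy–Schwarz inequality therefore gives

$$\mathcal I\ge\|g\|^2. \tag{2.4}$$

**Definition 2.4.** The *rate* of a class of schemes is the infimum of all $b\ge1$ for which the class contains schemes, one for each depth $D$, with cost $O(b^D)$ and $\liminf_D\mathcal I>0$. The rates of all schemes, of fixed schemes and of uniform schemes are denoted by $b_{\rm ad}\le b_{\rm fix}\le b_{\rm unif}$.

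By (2.3) and (2.4), any scheme that predicts $S$ with relative mean-squared error tending to zero has $\liminf\mathcal I>0$. Lower bounds on rates therefore apply to the prediction of the total as well.

## 3. Adaptive schemes for skewed trees

In this section we describe one step that improves a measurement, and then iterate it through the scales.

### 3.1. Probes and the follow-up step

**Definition 3.1.** A *probe* of height $h$ is a scheme for the tree of depth $h$, together with an output $Z$ computed from its record, such that $\mathbb EZ=0$ and $\mathbb EZ^2=1$. Its *response* is $g(x)=\mathbb E_xZ$, its *strength* is $a=\|\Pi g\|\le1$, and its *direction* is $\psi=\Pi g/a$. If its cost is $c$, its *efficiency* is

$$e:=\frac{a^2}{c\,\lambda^{2h}}.$$

The probe is *$\varepsilon$-regular* if $a\ge\varepsilon$ and $(\mathbb EZ^4)^{1/4}\le3+\pi_*^{-1/2}$.

Reading one leaf and reporting its value has efficiency $1$ at every height. A probe can be run below any node of height $h$, and different runs use independent seeds.

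Given a small $\varepsilon>0$, let $m$ be the least even integer with

$$\max\{\lambda,\ \theta/\lambda,\ (\sigma\lambda^2)^{-1}\}^{\,m}\le\varepsilon^3. \tag{3.1}$$

Given an $\varepsilon$-regular probe of height $h$, put

$$n:=\varepsilon^2a^{-2}\lambda^{-2m},\qquad p:=n\sigma^{1-m}\le\sigma\varepsilon^3. \tag{3.2}$$

The number $n$ need not be an integer. The following procedure defines a probe of height $h+m$.

**Follow-up step $h\to h+m$**

**Step (a):** Survey the first child. Mark each of its $\sigma^{m-1}$ descendants of height $h$ independently with probability $p$. Run the given probe below every marked node. Let $Y_1$ be the sum of the outputs divided by $\sqrt n$.

**Step (b):** If $Y_1>0$, survey the second child in the same way to obtain $Y_2$. Otherwise read nothing more.

**Step (c):** Put $Y=Y_1+\mathbf 1\{Y_1>0\}Y_2$, and output $(Y-\mathbb EY)/\sqrt{\operatorname{var}Y}$.

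Step (a) produces a weak, nearly Gaussian measurement with almost no loss of efficiency. Step (b) then collects the gain suggested by (1.1).

Let $\Phi$ be the standard normal distribution function, and put

$$\kappa:=\Phi'(0),\qquad\beta:=\tfrac23\kappa\varepsilon,\qquad\Gamma(\psi):=\|\Pi(\psi^2)-s(\psi)\psi\|^2 .$$

**Lemma 3.1.** *There are $\varepsilon_0>0$ and $C_0$, depending only on $\sigma,\lambda,\theta,\pi_*$, such that the following holds for $\varepsilon\le\varepsilon_0$. The follow-up step turns every $\varepsilon$-regular probe into an $\varepsilon$-regular probe, whose efficiency $e'$ and direction $\psi'$ satisfy*

$$e'\ge\big(1+2\beta s(\psi)-C_0\varepsilon^2\big)e, \tag{3.3}$$

$$s(\psi')\ge s(\psi)+3\beta\Gamma(\psi)-C_0\varepsilon^2. \tag{3.4}$$

### 3.2. Estimating the root through recursive follow-up

The constants in Lemma 3.1 do not depend on the probe, so the step can be repeated indefinitely. Inequality (3.4) will keep the direction from drifting to a part of $\mathcal H$ without skewness.

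**Theorem 3.1.** *Every skewed Markov tree satisfying (2.1) has $b_{\rm ad}<\lambda^{-2}$.*

*Proof.* Since $s$ is odd, some unit vector $\psi_0\in\mathcal H$ has $s(\psi_0)>0$. On the unit sphere of $\mathcal H$ the gradient of $s$ is $3(\Pi(\psi^2)-s(\psi)\psi)$. By Sard's theorem there is an $s_0\in(0,s(\psi_0))$ such that $\Gamma(\psi)>0$ for every unit vector with $s(\psi)=s_0$. If $\dim\mathcal H=1$, there are no such unit vectors and any $s_0$ in this interval will do.

By compactness, there is an $\eta>0$ such that $s(\psi)-s_0+\Gamma(\psi)\ge\eta$ for all unit vectors with $s(\psi)\ge s_0$. Choose $\varepsilon\le\varepsilon_0$ so small that $3\beta\le1$, $C_0\varepsilon^2\le\beta\min(s_0,3\eta)$ and $1+\beta s_0<\varepsilon^{-6}$.

If an $\varepsilon$-regular probe has $s(\psi)\ge s_0$, then Lemma 3.1 gives $e'\ge(1+\beta s_0)e$ and

$$s(\psi')-s_0\ge3\beta\big(s(\psi)-s_0+\Gamma(\psi)\big)-C_0\varepsilon^2\ge0 .$$

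Start from the probe of height $0$ with output $\psi_0(X_\emptyset)$. It is $\varepsilon$-regular and has efficiency $1$. After $k$ steps we have an $\varepsilon$-regular probe of height $h=km$ and cost

$$c=\frac{a^2\lambda^{-2h}}{e}\le b_1^h,\qquad b_1:=\lambda^{-2}(1+\beta s_0)^{-1/m}\in(1,\lambda^{-2}). \tag{3.5}$$

For $D=km+r$ with $0\le r<m$, run this probe below one node of scale $r$. Its response to the root is $M^rg$, whose norm is at least $\lambda^m\varepsilon$. Now apply (2.4). □

Apart from centering terms, the final output is a multiple of the plain sum of $\psi_0(X_\gamma)$ over the leaves read. The scheme never computes a posterior distribution.

### 3.3. Predicting the population total

Let $G$ be the group of permutations of $\mathcal X$ that preserve $M$. It acts on $\mathcal H$ by composition. This action is irreducible whenever $\dim\mathcal H=1$, and also for every Potts chain.

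**Theorem 3.2.** *Suppose that the tree is skewed and that $G$ acts irreducibly on $\mathcal H$. Then there are $b<\lambda^{-2}$ and $\delta>0$ such that, for every $D$, some scheme that never reads more than $b^D$ leaves yields a predictor $\widehat S$ with*

$$\frac{\mathbb E(S-\widehat S)^2}{\operatorname{var}(S)}=O\big(\exp(-\delta D)\big).$$

The total can thus be predicted from $N^{2-2H-\delta'}$ units, for some $\delta'>0$.

## 4. Lower bounds

We now compare the scheme with uniform and fixed samples, and identify models in which no such gain exists.

### 4.1. Uniform samples

Nonlinear estimation does not improve the rate of a uniform sample.

**Theorem 4.1.** *There is a constant $C=C(M,\sigma)$ such that every uniform sample of size $n$ has $\mathcal I\le Cn\lambda^{2D}$. Moreover, $b_{\rm unif}=\lambda^{-2}$.*

### 4.2. Two-state trees

Let $\mathcal X=\{0,1\}$ and $\omega:=\pi(0)/\pi(1)\ge1$. Take $\varphi(1)=\omega^{1/2}$ and $\varphi(0)=-\omega^{-1/2}$, so that $s:=s(\varphi)=\omega^{1/2}-\omega^{-1/2}$. Define

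$$\tau:=\frac{\lambda}{\big(\sqrt{M_{00}M_{11}}+\sqrt{M_{01}M_{10}}\big)^2}. \tag{4.1}$$

For the symmetric chain $\tau=\lambda$.

**Theorem 4.2.** *Consider a two-state tree.*

(a) *If all entries of $M$ are positive, every scheme of cost $c$ has $\mathcal I\le C(M)\,c\,\tau^{2D}$. Hence $b_{\rm ad}\ge\tau^{-2}$.*

(b) *If $\varrho>0$ and $\omega\le2-\lambda$, every fixed sample of size $n$ has $\mathcal I\le n\lambda^{2D}$. Hence $b_{\rm ad}<b_{\rm fix}=\lambda^{-2}$ when $1<\omega\le2-\lambda$.*

(c) *For fixed $\sigma$ and $\varrho>0$ there are $c_1,c_2>0$ such that, for all sufficiently small $s>0$,*

$$\frac{c_1s^2}{\log(1/s)}\le\log\frac{b_{\rm fix}}{b_{\rm ad}}\le c_2s^2 .$$

The inequality for fixed samples in (b) is due, for nearly symmetric chains, to Borgs et al. [3]. We include a short proof for the stated range. By averaging, it also covers random designs that ignore the data. Part (c) shows that near symmetry the follow-up scheme captures the true gain in the exponent up to a logarithmic factor.

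For example, if $M=\begin{pmatrix}0.8&0.2\\0.3&0.7\end{pmatrix}$ and $\sigma\ge5$, then $3.89<b_{\rm ad}<4=b_{\rm fix}$.

**Corollary 4.1.** *A two-state tree has $b_{\rm ad}<b_{\rm unif}$ if and only if $\pi$ is not uniform. A Potts tree has $b_{\rm ad}<b_{\rm unif}$ if and only if $q\ge3$.*

*Proof.* Theorems 3.1 and 4.1 cover the skewed cases. The only remaining case is the symmetric two-state chain, for which Theorem 4.2(a) gives $b_{\rm ad}\ge\lambda^{-2}$. □

### 4.3. Independent innovations trees

In the independent innovations trees of [17], relation (2.2) holds with real values and with $V_\emptyset$ and all $W_\gamma$ mutually independent. In that setting skewness does not help.

**Theorem 4.3.** *Consider an independent innovations tree of depth $D\ge1$ with constant coefficient $\varrho$. Suppose that the leaf innovations have a common absolutely continuous density $f$ with $J:=\int f'^2/f<\infty$. Then every scheme that reads at most $n$ leaves satisfies*

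$$\operatorname{var}\big(\mathbb E[V_\emptyset\mid\mathcal R]\big)\le4J\,\mathbb E(V_\emptyset^4)\,n\varrho^{2D}.$$

For a root with finite fourth moment, order $\varrho^{-2D}$ leaves are therefore necessary. Independent and uncorrelated innovations are indistinguishable to linear estimation, but they can have different adaptive rates.

## 5. The size of the gain: coloring trees

The improvement in (3.5) is small. We now show that the true improvement can be close to a square root.

A *coloring tree* has $q$ states, and each child takes a uniformly random color different from that of its parent. This is the Potts chain with $\varrho=-1/(q-1)$, and (2.1) reads $\sigma>(q-1)^2$. We first record a limit on adaptive sampling that holds for every chain.

**Lemma 5.1.** *Let $d(M)$ be the largest total variation distance between two rows of $M$. Every scheme of cost $c$ has $\mathcal I\le2\pi_*^{-1}c\,(2d(M))^D$. Hence $b_{\rm ad}\ge1/(2d(M))$.*

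**Theorem 5.1.** *For coloring trees, as $q\to\infty$ and uniformly in $\sigma>(q-1)^2$,*

$$b_{\rm unif}=(q-1)^2,\qquad b_{\rm fix}=(1+o(1))\,q\log q,\qquad\frac{q-1}2\le b_{\rm ad}\le q+O(\log q).$$

The adaptive scheme tests a single color. It examines the children of a node in turn, and leaves the node as soon as one child appears to have that color.

## 6. Related work

Basu [1] and Zacks [21] observed that optimal designs under a superpopulation model are in general sequential. Sampling more heavily near high values is the idea of Thompson's adaptive cluster sampling [20], and Step (b) is a rule of that kind. Chao and Thompson [4] study optimal adaptive selection of sites in spatial models. Our contribution is to show that gains of this type compound across scales and change the exponent of the sample size.

Estimating the root of a Markov tree from all of its leaves is the reconstruction problem, and (2.1) is the condition of Kesten and Stigum [9]. A fixed sample amounts to reconstruction on a subtree. Evans et al. [5] settled the symmetric two-state case on general trees, and Borgs et al. [3] the nearly symmetric case. Our proof of Theorem 4.2(b) follows the merging argument of [3]. Theorem 4.1 adapts the near-additivity of weak information used by Janson and Mossel [8].

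Mossel [11] showed that reconstruction can be possible when (2.1) fails, and Sly [19] proved this for Potts chains with $q\ge5$. For $q=3,4$ the condition is sharp at large degree (Mossel, Sly and Sohn [13]), and a recent preprint [14] proves sharpness for the ferromagnetic four-state chain at every degree. Like Sly, we expand around a weak Gaussian signal. His relative correction is proportional to the information, while adaptive selection creates one proportional to its square root. This is why our gain appears already for $q=3$ and for arbitrarily slight asymmetry.

The value of $b_{\rm fix}$ in Theorem 5.1 follows from known arguments, which we repeat for completeness. They are the forcing argument of Mossel and Peres [12] and the entropy contraction of Gu and Polyanskiy [6]. The adaptive color test is the short-circuit evaluation of a NOR tree (Pearl [15], Saks and Wigderson [18]). The constant $\tau$ is Birkhoff's contraction coefficient [2], and the likelihood recursion to which we apply it is standard (see Pemantle and Peres [16]).

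Hellerstein et al. [7] study adaptivity gaps for evaluating Boolean functions, and Krause and Guestrin [10] study the computation of optimal observation plans in graphical models. To our knowledge, the adaptive sample complexity of Markov trees has not been considered before.

## 7. Conclusions

On a long-range dependent Markov tree, uniform sampling is optimal for linear estimation, yet any skewness in a leading eigenfunction lets an adaptive scheme save a power of the population size. For mildly asymmetric two-state chains, and for colorings with many colors, the saving holds against every fixed sample and every estimator. No such saving exists for the symmetric two-state chain or for smooth independent innovations.

Several questions remain open. We do not know the exact adaptive rate of any skewed chain. We have not shown that $b_{\rm ad}<b_{\rm fix}$ for every skewed chain, although Theorem 3.1 gives this whenever $b_{\rm fix}=\lambda^{-2}$. Finally, we proved skewness necessary only within the two-state and Potts families, and higher moments may produce a gain for other chains.

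## Appendix

Write $\|\cdot\|_{4,x}$ for the norm of $L^4(\mathbb P_x)$. Until the end of the proof of Lemma 3.1, all constants depend only on $\sigma,\lambda,\theta,\pi_*$. We use $\max|f|\le\pi_*^{-1/2}\|f\|$ without comment.

**Lemma A.1.** *Let $A$ be the set of all nodes of scale $m$, or of all those below a given child of the root. Put $\bar f=|A|^{-1}\sum_{\gamma\in A}f(X_\gamma)$. Then for all $f$ and $x$,*

$$\|\bar f-\pi(f)\|_{4,x}\le C\big(\lambda^m\|\Pi f\|+\theta^m\|f\|\big).$$

*Proof.* We may assume $\pi(f)=0$. Let $A_k$ be the set of ancestors of $A$ at scale $k$, so that $|A_k|\ge\sigma^{k-1}$. Let $F_k$ be the average of $(M^{m-k}f)(X_\gamma)$ over $A_k$. Then $F_0=M^mf(x)$ and $F_m=\bar f$.

Given the scales up to $k-1$, the difference $F_k-F_{k-1}$ is an average of $|A_k|$ independent centered variables bounded by $2\max|M^{m-k}f|$. Expanding its fourth power bounds its $L^4$ norm by $C\sigma^{-k/2}\|M^{m-k}f\|$. Hence

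$$\|\bar f\|_{4,x}\le C\sum_{k=0}^m\sigma^{-k/2}\big(\lambda^{m-k}\|\Pi f\|+\theta^{m-k}\|f\|\big).$$

Since $\sigma\lambda^2>\sigma\theta^2>1$, the claim follows. □

*Proof of Lemma 3.1.* From (3.1), (3.2) and $\varepsilon\le a\le1$ we have

$$\sqrt n\,\lambda^ma=\varepsilon,\qquad\sqrt n\,\theta^m\le\varepsilon^3,\qquad n^{-1/2}\le\varepsilon^2,\qquad\lambda^m\le\varepsilon^3. \tag{A.1}$$

We regard the second survey as defined on the whole probability space, although it is carried out only when $Y_1>0$. Under each $\mathbb P_x$ the two surveys are independent and identically distributed.

*Claim* (1): For every $x$,

$$\mathbb E_xY_1=\varepsilon\psi(x)+O(\varepsilon^3),\qquad\mathbb E_xY_1^2=1+O(\varepsilon^2),\qquad\|Y_1\|_{4,x}\le\tfrac32. \tag{A.2}$$

Let $A$ be the set of nodes of scale $m$ below the first child. Let $\mathcal F$ be generated by the states at scales up to $m$. By regularity, the functions $g_j(x)=\mathbb E_x|Z|^j$, $j\le4$, are bounded by a constant. Given $\mathcal F$, the variable $Y_1$ is a sum of independent terms indexed by $A$, with mean and variance

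$$\mu=\sqrt n\,\bar g,\qquad v=\overline{g_2}-p\,\overline{g^2}.$$

Since $p|A|=n$, the third absolute central moments of these terms sum to $O(n^{-1/2})$, and the fourth central moments sum to $O(n^{-1})$.

We have $\pi(g)=0$, $\|g\|\le1$ and $\pi(g_2)=1$. As $m$ is even, $M^mg=\lambda^ma\psi+O(\theta^m)$. Lemma A.1 and (A.1) now give

$$\mathbb E_x\mu=\varepsilon\psi(x)+O(\varepsilon^3),\qquad\|\mu\|_{4,x}=O(\varepsilon),\qquad\|v-1\|_{4,x}=O(\varepsilon^3). \tag{A.3}$$

The first two assertions of (A.2) follow, the second from $\mathbb E_xY_1^2=\mathbb E_x(v+\mu^2)$. Also $\mathbb E_x(Y_1-\mu)^4\le3\mathbb E_xv^2+O(n^{-1})$. Therefore $\|Y_1\|_{4,x}\le3^{1/4}+O(\varepsilon)$, which is at most $3/2$ for small $\varepsilon$.

*Claim* (2): For every $x$,

$$\mathbb P_x(Y_1>0)=\tfrac12+\kappa\varepsilon\psi(x)+O(\varepsilon^2),\qquad\mathbb E_xY_1^+=\kappa+O(\varepsilon). \tag{A.4}$$

The Berry–Esseen theorem applies to a sum of independent variables with total variance $v$. It bounds the Kolmogorov distance to the normal law with the same mean and variance by an absolute constant times $v^{-3/2}$ times the sum of the third absolute central moments. For $v\ge1/2$ we also have $\sup_t|\Phi(t/\sqrt v)-\Phi(t)|\le C|v-1|$. Therefore

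$$\sup_t\big|\mathbb P(Y_1-\mu\le t\mid\mathcal F)-\Phi(t)\big|\le C(\varepsilon^2+|v-1|). \tag{A.5}$$

For $v<1/2$ this holds trivially once $C\ge2$. Take $t=-\mu$, use $\Phi(\mu)=\frac12+\kappa\mu+O(\mu^2)$, and apply (A.3). This proves the first assertion.

By (A.5) and Chebyshev's inequality, for $t>0$,

$$|\mathbb P_x(Y_1-\mu>t)-\Phi(-t)|\le C\min(\varepsilon^2,t^{-2}).$$

Integrating over $t>0$ gives $\mathbb E_x(Y_1-\mu)^+=\kappa+O(\varepsilon)$. Since $\mathbb E_x|\mu|=O(\varepsilon)$, the second assertion follows.

*Claim* (3): The new probe is $\varepsilon$-regular, and

$$a'=\sqrt{\tfrac32}\,\varepsilon\big(1+\beta s(\psi)+O(\varepsilon^2)\big),\qquad\psi'=\psi+\beta\big(\Pi(\psi^2)-s(\psi)\psi\big)+O(\varepsilon^2). \tag{A.6}$$

By conditional independence,

$$\mathbb E_xY=\big(1+\mathbb P_x(Y_1>0)\big)\mathbb E_xY_1=\tfrac32\varepsilon\big(\psi(x)+\beta\psi(x)^2+O(\varepsilon^2)\big),$$

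and

$$\mathbb E_xY^2=\big(1+\mathbb P_x(Y_1>0)\big)\mathbb E_xY_1^2+2\,\mathbb E_xY_1^+\,\mathbb E_xY_1=\tfrac32+3\kappa\varepsilon\psi(x)+O(\varepsilon^2).$$

Average over $\pi$ and use $\pi(\psi)=0$. This gives $\mathbb EY=O(\varepsilon^2)$ and $\operatorname{var}Y=\frac32+O(\varepsilon^2)$. Since $\Pi$ annihilates constants, the new response $g'$ satisfies

$$\Pi g'=\sqrt{\tfrac32}\,\varepsilon\big(\psi+\beta\Pi(\psi^2)+O(\varepsilon^2)\big).$$

Taking norms and normalizing gives (A.6), because $\langle\psi,\Pi(\psi^2)\rangle=s(\psi)$. For small $\varepsilon$ we have $a'\ge\varepsilon$. By (A.2), the $L^4$ norm of the new output is at most $(3+|\mathbb EY|)/\sqrt{\operatorname{var}Y}\le3$. This proves the claim.

*Claim* (4): The new cost satisfies $c'\le\frac32nc\,(1+O(\varepsilon^2))$.

Let $c(y)$ be the expected number of leaves read by the old probe when its root has state $y$. By the spectral decomposition, $M^m(x,y)\le\pi(y)(1+\lambda^m/\pi_*)$. Under $\mathbb P_x$ one survey therefore has expected cost

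$$n\sum_yM^m(x,y)c(y)\le nc\,(1+O(\varepsilon^3)).$$

Under $\mathbb P_x$ the cost of the second survey is independent of $Y_1$. Hence $c'\le nc\,(1+O(\varepsilon^3))(1+\mathbb P(Y_1>0))$. Averaging (A.4) over $\pi$ gives $\mathbb P(Y_1>0)=\frac12+O(\varepsilon^2)$, which proves the claim.

Finally, $na^2\lambda^{2m}=\varepsilon^2$, so Claims (3) and (4) give

$$\frac{e'}e=\frac{a'^2c}{a^2c'\lambda^{2m}}\ge1+2\beta s(\psi)-O(\varepsilon^2).$$

Expanding the cubic form $s$ with (A.6) gives

$$s(\psi')=s(\psi)+3\beta\langle\psi^2,\Pi(\psi^2)-s(\psi)\psi\rangle+O(\varepsilon^2),$$

and the inner product equals $\Gamma(\psi)$. □

*Proof of Theorem 3.2.* Fix the probes constructed for Theorem 3.1. Constants may now depend on $\varepsilon$. Choose $b\in(b_1,\lambda^{-2})$ and $\alpha\in(0,1)$ with $\sigma^\alpha b_1<b$. It suffices to treat large $D$. Write $D=r+h$, where $m$ divides $h$ and $\alpha D\le r<\alpha D+m$.

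For $t\in G$, run the probe of height $h$ on the relabeled states $t(X_\gamma)$, and call the output $Z^t$. This is a probe with the same cost and strength, and with direction $\psi\circ t$. The operator

$$f\mapsto|G|^{-1}\sum_{t\in G}\langle f,\psi\circ t\rangle\,\psi\circ t$$

on $\mathcal H$ is symmetric, commutes with $G$, and has trace $1$. Its eigenspaces are $G$-invariant, so it is the identity divided by $\dim\mathcal H$. Consequently

$$U:=\frac{\dim\mathcal H}{a|G|}\sum_{t\in G}\langle\varphi,\psi\circ t\rangle Z^t$$

has mean zero and second moment at most $(\dim\mathcal H/\varepsilon)^2$, and its response $f$ satisfies $\Pi f=\varphi$.

Compute a copy $U_\gamma$ below every node $\gamma$ of scale $r$, and put $\widetilde S=(\sigma\varrho)^h\sum_\gamma U_\gamma$. Let $S_\gamma$ be $(\sigma\varrho)^{-h}$ times the sum of the leaf values below $\gamma$. Then $\mathbb E[S_\gamma\mid X_\gamma]=\varphi(X_\gamma)$, and $S_\gamma$ has bounded conditional second moment by Lemma A.1. We have

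$$\frac{\widetilde S-S}{(\sigma\varrho)^D}=(\sigma\varrho)^{-r}\sum_\gamma(U_\gamma-S_\gamma).$$

Given the scales up to $r$, the summands are independent, with bounded variances and with means $(f-\varphi)(X_\gamma)$. Since $\pi(f-\varphi)=0$ and $\Pi(f-\varphi)=0$, Lemma A.1 bounds the second moment of the display by

$$C\big((\sigma\lambda^2)^{-r}+(\theta/\lambda)^{2r}\big).$$

This is exponentially small in $D$.

The expected number of leaves read is at most $|G|\sigma^rb_1^h$. If the scheme is about to exceed $b^D$ leaves, stop and set $\widehat S=0$. Otherwise set $\widehat S=\widetilde S$. By Markov's inequality the stopping event $B$ has probability $O((\sigma^\alpha b_1/b)^D)$. By Lemma A.1, $\mathbb ES^4=O((\sigma\lambda)^{4D})$, so

$$\mathbb E[S^2\mathbf 1_B]\le C(\sigma\lambda)^{2D}\,\mathbb P(B)^{1/2}.$$

Together with (2.3), this proves the theorem. □

The next two proofs use two consequences of Bayes' rule for fixed samples. If a sample below $\gamma$ gives $X_\gamma$ the posterior density $1+u$ with respect to $\pi$, then $\pi(u)=0$ and $\mathbb Eu(x)=0$ for every $x$.

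* **Moving up.** The same sample gives $X_{\gamma\uparrow}$ the posterior density $1+Mu$. Thus the information is multiplied by at most $\lambda^2$.
* **Merging.** Suppose two samples are conditionally independent given $X_\gamma$, with densities $1+u$ and $1+w$. Put $R=(1+u)(1+w)$. Their joint law has density $\pi(R)=1+\langle u,w\rangle$ with respect to the product of their marginal laws, and the joint posterior density is $R/\pi(R)$.

Writing $\mathbb E_\otimes$ for expectation under the product of the marginals, and setting $0/0=0$, the joint information is therefore

$$\mathcal I=\mathbb E_\otimes\frac{\operatorname{var}_\pi(R)}{1+\langle u,w\rangle}. \tag{A.7}$$

*Proof of Theorem 4.1.* Put $t=\langle u,w\rangle$. The integrand in (A.7) equals

$$(1-t)\operatorname{var}_\pi(R)+t^2\,\frac{\operatorname{var}_\pi(R)}{\pi(R)}.$$

The last ratio is at most $\max R\le\pi_*^{-2}$, and $t^2\le\|u\|^2\|w\|^2$. The first term is a polynomial in the coordinates of $u$ and $w$. It consists of $\|u\|^2+\|w\|^2$ and of monomials involving both vectors. Those of degree one in either vector have mean zero under $\mathbb E_\otimes$. The others are $O(\|u\|^2\|w\|^2)$, since $u$ and $w$ are bounded. Hence merging samples with informations $\mathcal I_1,\mathcal I_2$ gives

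$$\mathcal I\le\mathcal I_1+\mathcal I_2+C\mathcal I_1\mathcal I_2. \tag{A.8}$$

Let $k$ be least with $\sigma^k\ge n$. A uniform sample of size $n$ has at most one leaf below each node of scale $k$. Enlarge it to have exactly one. Let $x_j$ be the information about a node of scale $k-j$ carried by the sample below it. Put $\Lambda=\sigma\lambda^2$ and $y=|\mathcal X|\sigma^k\lambda^{2D}$. Since all informations are bounded, (A.8) gives

$$x_0\le y\Lambda^{-k},\qquad x_{j+1}\le\Lambda x_j(1+C'x_j).$$

If $x_i\le2y\Lambda^{i-k}$ for all $i<j$, where $j\le k$, then

$$x_j\le y\Lambda^{j-k}\exp\big(2C'y/(\Lambda-1)\big).$$

By induction, $x_k\le2y$ whenever $y$ is at most a constant $y_0>0$. For $y>y_0$ we have $x_k\le|\mathcal X|y/y_0$ trivially. As $\sigma^k\le\sigma n$, the information bound follows, and so $b_{\rm unif}\ge\lambda^{-2}$.

Conversely, take the least $k$ with $\sigma^k\ge\lambda^{-2D}$. By (2.1), $k\le D$. The mean of a uniform sample of size $\sigma^k$ has covariance $\varrho^D$ with $V_\emptyset$. Its variance is at most

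$$\sigma^{-k}+\sum_{j<k}\sigma^{-j}\lambda^{2(D-j)}=O(\lambda^{2D}).$$

By (2.4), its information is bounded away from zero. □

*Proof of Theorem 4.2.* (a) Given the seed, a record occurs exactly when the listed leaves have the listed states. So the posterior can be computed as if those leaves had been fixed in advance.

Let $\ell_\gamma$ be the log-likelihood ratio of state $1$ to state $0$ at $\gamma$, based on the observations below it. It is $0$ at an unread leaf and $\pm\infty$ at a read leaf. At interior nodes,

$$\ell_\gamma=\sum_{\gamma'\text{ child of }\gamma}F(\ell_{\gamma'}),\qquad F(\ell)=\log\frac{M_{11}e^\ell+M_{10}}{M_{01}e^\ell+M_{00}} .$$

The function $F$ is bounded. Since $|\det M|=\lambda$, the arithmetic–geometric mean inequality gives

$$|F'(\ell)|=\frac{\lambda}{M_{00}M_{11}+M_{01}M_{10}+M_{11}M_{01}e^\ell+M_{10}M_{00}e^{-\ell}}\le\tau .$$

Reading one leaf therefore changes $\ell_\emptyset$ by at most $C\tau^{D-1}$. The conditional mean of $V_\emptyset$ is a Lipschitz function of $\ell_\emptyset$. Along the run of the scheme it is a martingale that starts at $0$, moves by $O(\tau^D)$ at each reading, and is constant after stopping. Its final second moment is $\mathcal I$. Orthogonality of the increments gives $\mathcal I\le Cc\,\tau^{2D}$.

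(b) Merge the children of a node one at a time. Write $u=y\varphi$ for the children merged so far, and $w=z\varphi$ for the next child after moving up. Both $y$ and $z/\lambda$ lie in $[-\omega^{-1/2},\omega^{1/2}]$, so $1+yz>0$. Since $\varphi^2=1+s\varphi$, formula (A.7) becomes

$$\mathcal I=\mathbb E_\otimes\frac{(y+z+syz)^2}{1+yz}.$$

Substitute $y+z+syz=(y+z)(1+yz)+yz(s-y-z)$, and use $\mathbb Ey=\mathbb Ez=0$. This gives

$$\mathcal I=\mathbb Ey^2+\mathbb Ez^2+\mathbb E_\otimes\left[y^2z^2\,\frac{(y-s)^2+(z-s)^2-s^2-2}{1+yz}\right]. \tag{A.9}$$

Here $s^2+2=\omega+1/\omega$ and $(y-s)^2\le\omega$. Also

$$-(\omega-1+\lambda)\,\omega^{-1/2}\le z-s\le\omega^{-1/2},$$

so $(z-s)^2\le1/\omega$ when $\omega\le2-\lambda$. The last term of (A.9) is then non-positive.

Thus the information at a node is at most $\lambda^2$ times the sum of the informations at its children. A sampled leaf has information $1$, so $\mathcal I\le n\lambda^{2D}$. The statement about rates follows from Theorems 3.1 and 4.1.

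(c) For small $s$, part (b) gives $b_{\rm fix}=\lambda^{-2}$. We may use $\pi_*=1/3$ and a single value of $\theta$, so the constants of Lemma 3.1 do not depend on $s$.

Take $\varepsilon$ to be a fixed multiple of $s$, small enough that $C_0\varepsilon^2\le\beta s$, and start the recursion from $\psi_0=\varphi$. The only possible directions are $\pm\varphi$, and (3.4) excludes a change to $-\varphi$. By (3.3), every step multiplies the efficiency by at least $1+\beta s$. As in (3.5),

$$\log(b_{\rm fix}/b_{\rm ad})\ge m^{-1}\log(1+\beta s).$$

By (3.1), $m=O(\log(1/s))$, which proves the lower bound.

For the upper bound, (a) gives $b_{\rm fix}/b_{\rm ad}\le(\tau/\lambda)^2$. We have $M_{01}=(1-\lambda)\pi(1)$ and $M_{10}=(1-\lambda)\pi(0)$, and therefore

$$1-\sqrt{M_{00}M_{11}}-\sqrt{M_{01}M_{10}}=\tfrac12\big(\sqrt{M_{00}}-\sqrt{M_{11}}\big)^2+\tfrac12\big(\sqrt{M_{01}}-\sqrt{M_{10}}\big)^2=O(s^2).$$

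Now apply (4.1). □

*Proof of Theorem 4.3.* We may assume that $\mathbb EV_\emptyset^4<\infty$ and that the scheme reads exactly $n$ distinct leaves $\gamma_1,\dots,\gamma_n$. Let $\mathcal G$ be generated by the seed and the innovations at interior nodes. Each leaf value is $\varrho^DV_\emptyset+W_\gamma$ plus a $\mathcal G$-measurable term.

The leaf $\gamma_i$ is determined by $\mathcal G$, $V_\emptyset$ and the innovations of the earlier leaves. Hence the variables $W_{\gamma_i}$ are independent with density $f$, and independent of $(\mathcal G,V_\emptyset)$. The record is a function of $\mathcal G$ and of the variables $O_i=\varrho^DV_\emptyset+W_{\gamma_i}$. It therefore suffices to bound $\operatorname{cov}(V_\emptyset,Z)^2$ for every function $Z$ of $O_1,\dots,O_n$ with mean $0$ and variance $1$.

Let $p_v$ be the joint density of the $O_i$ given $V_\emptyset=v$. We have $\int(\sqrt{f(x-t)}-\sqrt{f(x)})^2dx\le Jt^2/4$, and squared Hellinger distance is subadditive over products. Thus

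$$\int(\sqrt{p_v}-\sqrt{p_{v'}})^2\le\tfrac14nJ\varrho^{2D}(v-v')^2 .$$

Put $g(v)=\int Zp_v$ and $g_2(v)=\int Z^2p_v$. By Cauchy–Schwarz,

$$|g(v)-g(v')|\le\tfrac12\sqrt{nJ}\,|\varrho|^D|v-v'|\sqrt{2g_2(v)+2g_2(v')} .$$

Let $V,V'$ be independent copies of the root. Since $\mathbb Eg_2(V)=1$, a second application of Cauchy–Schwarz gives

$$|\operatorname{cov}(V_\emptyset,Z)|=\tfrac12\big|\mathbb E(V-V')(g(V)-g(V'))\big|\le\tfrac12\sqrt{nJ}\,|\varrho|^D\big(\mathbb E(V-V')^4\big)^{1/2}.$$

Finally, $\mathbb E(V-V')^4\le16\,\mathbb EV_\emptyset^4$. □

*Proof of Lemma 5.1.* Let $P_x$ be the law of the record given root state $x$, let $T$ be the number of leaves read, and put $K_h=(2d(M))^h$. We show by induction on the depth $h$ that, for every scheme and all $x,y$,

$$\operatorname{TV}(P_x,P_y)\le K_h\,\mathbb E_xT. \tag{A.10}$$

Both sides are averages over the seed, so we may consider deterministic schemes. The case $h=0$ is immediate.

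At depth $h+1$, the likelihood ratio of a record under $y$ against $x$ is a product $\prod_ir_i$. Here $r_i$ is the likelihood ratio of the observations below child $i$. Therefore

$$\operatorname{TV}(P_x,P_y)=\mathbb E_x\Big(1-\prod_ir_i\Big)^+\le\sum_i\mathbb E_x(1-r_i)^+ .$$

Fix $i$ and condition on the states $\zeta$ of all leaves outside the subtree of child $i$. Under $\mathbb P_x$ these are independent of that subtree. With $\zeta$ fixed, the scheme becomes a scheme on the subtree, reading $T_i$ leaves. Let $Q_z$ be the law of its record when the child has state $z$. Then

$$\mathbb E_x[(1-r_i)^+\mid\zeta]=\operatorname{TV}\Big(\sum_zM(x,z)Q_z,\sum_zM(y,z)Q_z\Big)\le d(M)\max_{z',z''}\operatorname{TV}(Q_{z'},Q_{z''}).$$

For any $z$, apply the triangle inequality through $Q_z$ and then the induction hypothesis. The maximum is at most $2K_h$ times the expectation of $T_i$ under $Q_z$. Average over $z$ with law $M(x,\cdot)$, average over $\zeta$, and sum over $i$. This proves (A.10).

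Let $P=\sum_y\pi(y)P_y$. Since $|u|\le1/\pi_*$,

$$\mathcal I\le\pi_*^{-1}\,\mathbb E\,\pi(|u|)=2\pi_*^{-1}\sum_x\pi(x)\operatorname{TV}(P_x,P)\le2\pi_*^{-1}K_D\,c .\qquad\square$$

*Proof of Theorem 5.1.* Theorem 4.1 gives $b_{\rm unif}$. Lemma 5.1 with $d(M)=1/(q-1)$ gives $b_{\rm ad}\ge(q-1)/2$. Three claims remain.

*Claim* (1): $b_{\rm ad}\le q+O(\log q)$.

Let $k=\lceil3q\log q\rceil$, which is at most $(q-1)^2$ for large $q$. Fix a color $x$ and define a test recursively. A leaf is accepted if it has color $x$. At an interior node, test the first $k$ children in order. Reject the node as soon as a child is accepted, and accept it if none is.

We show by induction that a node of color $x$ is rejected with probability at most $1/q$, and that a node of any other color is accepted with probability at most $q^{-3}$. This is clear at the leaves. A node of color $x$ has no child of that color, so it is rejected with probability at most $kq^{-3}\le1/q$. For a node of another color, the children are accepted independently, each with probability at least $(1-1/q)/(q-1)=1/q$. So the node is accepted with probability at most $\exp(-k/q)\le q^{-3}$. By (2.4), the information of the test is bounded below uniformly in $D$.

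Let $A_h$ and $B_h$ be the expected costs at height $h$ for a node of color $x$ and for a node of another color. By symmetry, $B_h$ does not depend on which other color it is. In the second case at most $q$ children are tested on average, and whether a child is tested does not depend on its own subtree. Hence

$$A_{h+1}\le kB_h,\qquad B_{h+1}\le q\,\frac{A_h+(q-2)B_h}{q-1},\qquad A_0=B_0=1 .$$

With $b=q+k/(q-1)$, induction gives $A_h\le(k/q)b^h$ and $B_h\le b^h$.

*Claim* (2): $b_{\rm fix}\le(1+o(1))\,q\log q$.

Fix $\eta>0$, let $k=\lceil(1+\eta)q\log q\rceil$, and sample all leaves of a $k$-ary subtree. Call these leaves *forced*. Call an interior node of the subtree forced if every color other than its own occurs on a forced child. The sample determines the color of every forced node.

The probability $f_h$ that a node of height $h$ is not forced does not depend on its color. A union bound gives

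$$f_{h+1}\le q\exp\big(-k(1-f_h)/q\big),\qquad f_0=0 .$$

Choose $\delta>0$ with $(1+\eta)(1-\delta)>1$. For large $q$, induction gives $f_h\le\delta$ for all $h$. Hence $b_{\rm fix}\le k$.

*Claim* (3): $b_{\rm fix}\ge q\log q-q+1$.

Let $L(t)=t\log t-t+1$. The mutual information between a node and a fixed sample is $\mathbb E\,\pi(L(1+u))$. The ratio

$$\frac{L(t)}{(t-1)^2}=\int_0^1\frac{1-r}{1+r(t-1)}\,dr$$

decreases in $t\ge0$ and equals $1$ at $t=0$. Since $Mu=-u/(q-1)$ and $0\le1+u\le q$, we have pointwise

$$L(1+Mu)\le\frac{u^2}{(q-1)^2}\le\frac{L(1+u)}{L(q)}. \tag{A.11}$$

So moving up divides mutual information by at least $L(q)$. Mutual information is also subadditive over samples that are conditionally independent given the node. A fixed sample of size $n$ therefore has mutual information at most $nL(q)^{-D}\log q$ with the root. The second inequality in (A.11) converts this to $\mathcal I\le C(q)\,nL(q)^{-D}$. Hence $b_{\rm fix}\ge L(q)$. □
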